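# A polynomial-time oracle inequality for classifying log-concave functional data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Functional classifiers are usually computed by minimizing a convex surrogate loss, and guarantees for the surrogate need not carry over to the misclassification rate. We construct a linear classifier that runs in polynomial time and satisfies an oracle inequality for the misclassification rate itself. We assume that the curve and any scalar covariates are jointly log-concave. We compare with linear rules that have bounded reproducing kernel norm and assign at least a fixed fraction of subjects to each class. No model is imposed on the class probabilities. Under Massart's condition with margin $h$, and with eigenvalues decaying like $j^{-2r}$, the excess error is at most $h^{-1}$ times that of the best such rule plus $(nh^2)^{-r/(r+1)}$, up to logarithmic factors. A corresponding bound holds for every Tsybakov exponent. For Gaussian curves with a linear Bayes rule, the rate of disagreement with that rule is minimax optimal up to logarithms. Exhaustive search attains a smaller excess error, but no statistical query algorithm with polynomially many queries can improve our exponent or avoid a factor of order $h^{-1}$.

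## 1 Introduction

In functional classification a curve $X$, often accompanied by scalar covariates $\boldsymbol z$, is used to predict a label $Y\in\{-1,1\}$. Many classifiers reduce the covariates to one score $\alpha+\int X\beta+\boldsymbol z^{\sf T}\boldsymbol\gamma$ and use its sign. Sang, Kashlak and Kong (2021) choose this score by minimizing a distance-weighted discrimination (DWD) loss (Marron et al., 2007) over a reproducing kernel Hilbert space (RKHS). Their theoretical aim is a finite-sample oracle inequality for the error relative to the Bayes classifier. They assume no model for the conditional probability $\eta$ of the event $Y=1$, and essentially require it to stay away from $1/2$. Their theorem, however, concerns the DWD risk, and its remainder as stated contains a constant that does not tend to zero. The obstacle is more than technical: under this kind of noise, minimizing a convex loss can be inconsistent even when the Bayes rule is linear (Awasthi et al., 2015).

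Sharp results for functional data are available when the classes are Gaussian (Delaigle and Hall, 2012; Gadat et al., 2020; Wang et al., 2024), or when $\eta$ is a function of one score (Dou et al., 2012; Balasubramanian et al., 2022). Without such a model, the fast rates of Tsybakov (2004) and Massart and Nédélec (2006) are obtained by minimizing the number of training errors. In a fixed dimension this takes polynomial time. For curves the effective dimension grows like a power of the sample size $n$, and exhaustive search takes time exponential in a power of $n$. It is therefore unclear which rates a computable functional classifier can achieve.

The closest work concerns half-spaces through the origin and isotropic log-concave vectors in $\mathbb R^d$. Under Massart's condition $|2\eta-1|\ge h$, polynomial-time algorithms can recover a linear Bayes rule (Diakonikolas et al., 2020). The smallest sample size known to us for disagreement $\varepsilon$ is $d/(h^3\varepsilon)$, up to logarithms (Yan and Zhang, 2017; Zhang and Li, 2021), whereas the statistical limit is $d/(h^2\varepsilon)$. Under Tsybakov's condition the effective margin shrinks with $\varepsilon$, so losses of this kind change the exponent of the rate. Diakonikolas et al. (2021) handle every Tsybakov exponent with polynomially many observations, and Zhang and Li (2021) and Li and Zhang (2024) give better bounds on restricted ranges. None of these attains the optimal exponent in general.

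In this article we give a polynomial-time classifier that reaches the statistical limit for disagreement with a linear Bayes rule, up to logarithms, for every margin and every Tsybakov exponent. It applies to log-concave curves with unknown covariance, allows an intercept and scalar covariates, and satisfies an oracle inequality when the Bayes rule is not linear. To our knowledge the result is new even in $\mathbb R^d$. We then show, for Gaussian curves, that the resulting bound on the excess error is essentially the best possible for statistical query algorithms. In that model of computation the classical fast rates are out of reach for functional data.

Our algorithm follows a known scheme, in which nonnegative reweightings of the sample supply the steps of a gradient method (Chen et al., 2020; Diakonikolas et al., 2021). The latter paper also uses second moments, to find a starting point. The new ingredient is a trimming procedure that finds a suitable reweighting at only a logarithmic cost in sample size. The lower bound adapts the moment-matching constructions of Diakonikolas et al. (2017, 2022).

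Section 2 defines the classifier, Section 3 states its properties and the lower bounds, and Section 4 discusses limitations. The proofs are in the Appendix.

## 2 Methodology

Let $X$ be a random function on a compact interval $\mathcal I$, let $\boldsymbol z\in\mathbb R^p$, and let $\mathcal H$ be an RKHS on $\mathcal I$ with continuous kernel $K$. Put
$$\mathbb H=\mathbb R\times\mathcal H\times\mathbb R^p,\qquad \xi=(1,KX,\boldsymbol z),\qquad KX=\int_{\mathcal I}K(\cdot,s)X(s)\,ds .$$
For $f=(\alpha,\beta,\boldsymbol\gamma)\in\mathbb H$ we have $\langle f,\xi\rangle=\alpha+\int X\beta+\boldsymbol z^{\sf T}\boldsymbol\gamma$, and we write $f$ for this score as well. Its norm in $\mathbb H$ is $\|f\|$, and $\|f\|_2^2=\mathrm Ef^2$. Let $\Delta=2\eta-1$, so that the Bayes classifier is $f^\star=\operatorname{sgn}\Delta$, with $\operatorname{sgn}0=1$.

For convenience the training sample consists of $2n$ independent observations. Averages over its two halves are denoted by $P_n$ and $P_n'$. Throughout, $L=\log^2n$ and $\Theta=\{1,\frac12,\frac14,\dots\}\cap[1/n,1]$.

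### 2.1 Trimmed weights

To explain the idea, suppose that $f^\star=\operatorname{sgn}f^\circ$ and that the current score $g$ is at distance about $\theta$ from $f^\circ$. For any weight $\omega\ge0$, the vector $G=\mathrm E(Y\omega\xi)$ has $\langle G,f^\circ\rangle\ge0$. A step along $G$ makes progress if $\langle G,g\rangle$ is much smaller than $\langle G,f^\circ\rangle$. One can force this by supporting $\omega$ on the band $|g|\lesssim h\theta$, but that keeps only a fraction $h$ of the informative observations.

We use a band of width nearly $\theta$. If $\langle G,g\rangle$ is then too large, the signed measure $Y\omega g\,dP$ must have an unusually small second moment in the direction $f^\circ$. Linear algebra finds some direction $\ell$ with this property, which need not be close to $f^\circ$. Either deleting a thin slab around $\{\ell=0\}$ halves $\langle G,g\rangle$, or increasing the weights outside the slab makes it nonpositive.

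Formally, given a unit vector $g\in\mathbb H$ and $\theta\in\Theta$, define
$$b=\theta/L^4,\qquad \mu(\omega)=P_n(Y\omega g),\qquad s(\ell)^2=\min_{a\in\mathbb R}P_n(\ell-ag)^2 .$$
Start from $\omega=\omega_0:=(1-|g|/b)_+$ and proceed as follows.

1. If $\mu(\omega)\le n^{-3}$, return $\omega$.
2. If the quadratic form
$$Q(\ell)=\mu(\omega\ell^2)-L^{-2}\mu(\omega)\{3s(\ell)^2-\theta^2\|\ell\|^2\}$$
is nonnegative on $\mathbb H$, return $\omega$. Otherwise take $\ell$ with $Q(\ell)<0$ and $s(\ell)^2+\theta^2\|\ell\|^2=1$.
3. If $s(\ell)^2\le1/8$, return $\omega\{(\ell^2\wedge L^2)+L^{-2}/2\}$.
4. Put $\omega'=\omega\min(1,L^2\ell^2/8)$. If $\mu(\omega')>\mu(\omega)/2$, return $\omega[\{(\ell^2\wedge L^2)-8L^{-2}\}_++L^{-2}/2]$. Otherwise replace $\omega$ by $\omega'$ and go to step 1.

Since $\mu(\omega_0)\le1$, there are $O(\log n)$ rounds. With $\bar\omega$ the returned weight, set $G(g,\theta)=P_n(Y\bar\omega\xi)$.

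### 2.2 Estimation algorithm

Fix an orthonormal basis $\psi_1,\psi_2,\dots$ of $\mathbb H$ and let $k_n=\lceil\log\log n\rceil$. A *box* is obtained by confining each of the first $k_n$ coordinates (all of them, if there are fewer) to an interval $[j/k_n,(j+1)/k_n]\subset[-1,1]$ with integer $j$. We also count $\mathbb H$ itself as a box. There are $n^{o(1)}$ boxes. They serve to keep the decision boundary inside the bulk of the data.

For each box, with metric projection $\Pi$, and each $\theta\in\Theta$, compute
$$f_0=\Pi(0),\qquad g_j=f_j/\|f_j\|,\qquad f_{j+1}=\Pi\{f_j+n^{-4}G(g_j,\theta)\},\qquad 0\le j\le n^6,$$
taking $g_j=\psi_1$ if $f_j=0$. Let $\mathcal C$ be the set of all the resulting vectors $\pm g_j$.

Adding to $\ell$ a component orthogonal to $\xi_1,\dots,\xi_n$ only increases $Q(\ell)$, so step 2 is a problem about an $n\times n$ matrix. All iterates lie in the span of the $\xi_i$ and the first $k_n$ basis vectors.

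### 2.3 Tuning parameter selection

We choose among the candidates by pairwise tests, in the spirit of Birgé (2006). For $g,g'\in\mathcal C$ and $\tau\in\Theta$, let $F(g,g',\tau)=\{gg'<0,\ |g|\wedge|g'|>\tau\}$. Say that $g$ *fails at level* $\tau$ if $P_n'(|g|\le\tau)>L\tau$, or if for some $g'\in\mathcal C$ the set $F=F(g,g',\tau)$ satisfies
$$P_n'(F)\ge\tau\qquad\text{and}\qquad P_n'(\mathbf 1_FY\operatorname{sgn}g)\le0 .$$
Our estimator $\hat f$ is a candidate whose highest level of failure is smallest, that level being zero if it never fails.

The classifier $\operatorname{sgn}\hat f$ uses none of the constants in the conditions below. Given the inner products among the observations and the first $k_n$ basis vectors, it is computed with polynomially many arithmetic operations.

## 3 Theoretical properties

Let $\rho(f,f')=P(\operatorname{sgn}f\ne\operatorname{sgn}f')$. The excess misclassification rate is
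$$\mathcal E(f)=P(\operatorname{sgn}f\neq Y)-P(f^\star\ne Y)=\mathrm E\big(|\Delta|\mathbf 1\{\operatorname{sgn}f\ne f^\star\}\big)\le\rho(f,f^\star).$$
We compare $\hat f$ with the class
$$\mathcal W=\mathcal W(R,\kappa)=\{f\in\mathbb H:\ \|f\|\le R\|f\|_2,\ \ P(f>0)\wedge P(f<0)\ge\kappa\},$$
where $R,\kappa>0$, and we write $\mathcal E_0=\inf_{f\in\mathcal W}\mathcal E(f)$.

The noise is measured by $\Lambda(t)$, the integral over $[0,t]$ of the quantile function of $|\Delta|$. Thus $\Lambda(t)\le t$, the ratio $\Lambda(t)/t$ is nondecreasing, and $\mathrm E(|\Delta|\mathbf 1_F)\ge\Lambda\{P(F)\}$ for every event $F$. Complexity is measured by $D(t)=\sum_j\lambda_j/(\lambda_j+t^2)$, where $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues of $T=\mathrm E(\xi\otimes\xi)$. We use three conditions.

**(C1)** $\Lambda(t)\ge ht^{1+\nu}$ for $0\le t\le1$, where $h>0$ and $\nu\ge0$.

**(C2)** Every finite-dimensional linear image of $(X,\boldsymbol z)$ has a log-concave law, and $\mathrm E(\|X\|_{L^2}^2+|\boldsymbol z|^2)\le A^2$.

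**(C3)** $\lambda_j\le Mj^{-2r}$ for all $j$, where $r\ge1$.

Massart's condition $|\Delta|\ge h$ is (C1) with $\nu=0$. Tsybakov's condition $P(|\Delta|\le u)\le Cu^{1/\nu}$ implies (C1) for some $h$. Condition (C2) covers Gaussian processes, and also the uniform scores and truncated normal covariates simulated by Sang et al. (2021). If $\mathcal H$ is the Sobolev space of order $m\ge1$, then (C2) gives $\sum_{j>k}\lambda_j=O(k^{-2m})$, so (C3) holds with $r=m+1/2$.

**Theorem 1.** *Assume (C2). Let $f^\circ\in\mathcal W$ and $t\in(0,1]$ satisfy*
$$\Lambda(t)\ge\mathcal E(f^\circ)+\sqrt{tD(t)/n}. \tag{1}$$
*If $n\ge n_0$, then with probability at least $1-1/n$,*
$$\mathcal E(\hat f)\le\rho(\hat f,f^\star)\le t\log^{61}n .$$
*Here $n_0$ depends only on $A,R,\kappa$, the space $\mathbb H$ and its chosen basis.*

Define
$$t_n=(nh^2)^{-1/(1+2\nu+1/r)} .$$

**Corollary 1.** *Under (C1)–(C3), for $n\ge n_0$ and with probability at least $1-1/n$,*
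$$\mathcal E(\hat f)\le\rho(\hat f,f^\star)\le C\{(\mathcal E_0/h)^{1/(1+\nu)}+t_n\}\log^{61}n,$$
*where $C$ depends only on $M$ and $r$. In particular, if $|\Delta|\ge h$, then*
$$\mathcal E(\hat f)\le C\Big\{\frac1h\inf_{f\in\mathcal W}\mathcal E(f)+(nh^2)^{-r/(r+1)}\Big\}\log^{61}n. \tag{2}$$

The same algorithm can be applied to vectors.

**Corollary 2.** *Let $\xi$ be a log-concave vector in $\mathbb H=\mathbb R^d$ with mean zero and identity covariance. Assume (C1) and $f^\star=\operatorname{sgn}\langle f^\circ,\xi\rangle$ for some $f^\circ\neq0$. If $n$ exceeds an absolute constant, then with probability at least $1-1/n$,*
$$\rho(\hat f,f^\star)\le\{d/(nh^2)\}^{1/(1+2\nu)}\log^{61}n .$$

Thus $d/(h^2\varepsilon^{1+2\nu})$ observations suffice for disagreement $\varepsilon$, up to logarithms.

We examine optimality in the following setting.

**(G)** There are no scalar covariates, and $X$ is a centred Gaussian process with known law. The covariance operator of $KX$ in $\mathcal H$ has eigenvalues $\lambda'_j\asymp j^{-2r}$ with $r\ge1$. The constant $R$ is sufficiently large, $\kappa\le1/2$, and $n^{-1/2}\le h\le1/\{8(1+\nu)\}$.

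Let $\mathcal P$ be the set of laws of $(X,Y)$ with this design that satisfy (C1). Let $\mathcal P_0\subset\mathcal P$ consist of those whose Bayes rule is the sign of an element of $\mathcal W$. The constants in the next two theorems do not depend on $n$ or $h$. The first uses standard arguments (Tsybakov, 2004; Massart and Nédélec, 2006) and serves as a benchmark.

**Theorem 2.** *In setting (G), the following hold for large $n$.*

*(a) For every classifier $\tilde f$ there is a law in $\mathcal P_0$ under which, with probability at least $1/2$, $\rho(\tilde f,f^\star)\ge ct_n$ and $\mathcal E(\tilde f)\ge cht_n^{1+\nu}$.*

*(b) A minimizer $\tilde f$ of the training error over a suitable finite subset of $\mathcal W$ satisfies $\mathcal E(\tilde f)\le2\mathcal E_0+ht_n^{1+\nu}\log^Cn$ with probability at least $1-1/n$, under every law in $\mathcal P$.*

So $\hat f$ is minimax optimal over $\mathcal P_0$ for disagreement, up to logarithms. For excess error, exhaustive search improves on our bound by a factor of about $ht_n^\nu$.

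To explain this difference we use the statistical query model (Kearns, 1998; Feldman et al., 2017). A *statistical query classifier* adaptively submits bounded functions $\Phi(X,Y)$. For each, it receives a number within $\{\operatorname{var}(\Phi)/(2n)\}^{1/2}$ of $\mathrm E\Phi$, which is the standard error of the sample mean. It may be randomized, may compute without limit between queries, and may output any decision rule.

**Theorem 3.** *In setting (G), fix $\varepsilon>0$. There is $c>0$ such that, for large $n$, the following hold for every statistical query classifier $\tilde f$ that makes at most $\exp\{n^{\varepsilon/(3r)}\}$ queries.*

*(a) For some law in $\mathcal P_0$ and some valid answers, $\mathrm E\,\mathcal E(\tilde f)\ge c\,t_nn^{-\varepsilon}$.*

*(b) For some law with $|\Delta|\ge h$ and $\mathcal E_0\le hn^{-\varepsilon}$, and some valid answers, $\mathrm E\,\mathcal E(\tilde f)\ge c\,n^{-\varepsilon}$.*

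*Both laws can be chosen with $1/4\le\eta\le3/4$.*

Part (a) matches the exponent in Corollary 1. For example, take $r=3$, $\nu=1$ and fixed $h$. Up to logarithms, the minimax excess error is $n^{-3/5}$ and our classifier attains $n^{-3/10}$. No statistical query classifier with polynomially many queries has a better exponent than $3/10$.

Part (b) concerns the leading factor in (2). For such classifiers, any oracle inequality with remainder $o(n^{-\varepsilon})$ needs a leading constant of at least $c/h$. The constant 2 in Theorem 2(b) is therefore unattainable for them when $h$ is small.

## 4 Conclusion

For log-concave functional data, an oracle inequality for the misclassification rate can be achieved in polynomial time without modelling the class probabilities. For Gaussian curves, locating a linear Bayes boundary in polynomial time costs only logarithmic factors. Minimizing the excess error is harder: under Tsybakov noise, statistical query algorithms lose a power of $n$, and our classifier loses the same power.

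These results concern rates. The power of $\log n$ and the degree of the running time are large, and we report no numerical study. Condition (C2) excludes categorical covariates, and the curves are taken to be fully observed. Theorem 3 is a lower bound in a restricted model of computation, not for all polynomial-time algorithms, and our own classifier works directly with the sample. A practical version of the trimming procedure is a natural next goal.

## Appendix

Besides the inequalities of Bernstein and Fano, we use four published results, whose constants are absolute.

**(T1)** A log-concave law on $\mathbb R$ or $\mathbb R^2$ with mean zero and identity covariance has density at most $Ce^{-c|x|}$ (Kim and Samworth, 2016).

**(T2)** For a log-concave vector $Z$ and $q\ge1$,
$$(\mathrm E\|Z\|^q)^{1/q}\le C\Big\{\mathrm E\|Z\|+\sup_{\|u\|=1}(\mathrm E|\langle u,Z\rangle|^q)^{1/q}\Big\}.$$
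This is Paouris' inequality (Adamczak et al., 2014). It extends to separable Hilbert spaces by monotone convergence.

**(T3)** If the functions $\Psi_i:\mathbb R^k\to\mathbb R$ are $a$-Lipschitz and the $\epsilon$'s are independent random signs, then for any set of arrays $(u_{ij})$,
$$\mathrm E\sup_u\sum_i\epsilon_i\Psi_i(u_{i1},\dots,u_{ik})\le\sqrt2\,a\,\mathrm E\sup_u\sum_{i,j}\epsilon_{ij}u_{ij}$$
(Maurer, 2016).

**(T4)** Let $Z=\sup_\phi(P-P_n)\phi$ over a separable class with $|\phi|\le1$ and $P\phi^2\le\sigma^2$. Then $Z\le C(\mathrm EZ+\sigma\sqrt{x/n}+x/n)$ with probability at least $1-e^{-x}$ (Bousquet, 2002).

### A.1: Proof of Theorem 1

In this section $n$ is large. Except at one place in Lemma 5, the constants $c,C$ and the $o(1)$ terms depend only on $R$, $\kappa$ and an upper bound for $\lambda_1$.

Scale $f^\circ$ so that $\|f^\circ\|=1$, and write $D=D(t)$. We may assume $t\log^{61}n<1$. Since $\lambda_1\ge R^{-2}$ and $\Lambda(t)\le t$, condition (1) gives
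$$c/n\le D/n\le\Lambda(t)\le t\le L^{-30}. \tag{3}$$
Fix the $\theta\in\Theta$ with $L^{28}t\le\theta<2L^{28}t$, so that $b\ge L^{24}t$. Let $\mathcal G$ be the set of unit vectors in $\mathcal W(4R,\kappa/2)$, and put
$$\mathcal B=\{v\in\mathbb H:\|v\|_2^2+t^2\|v\|^2\le1\},\qquad \zeta=(T+t^2)^{-1/2}\xi .$$
The scores of $\mathcal B$ are the variables $\langle u,\zeta\rangle$ with $\|u\|\le1$, and $\mathrm E\|\zeta\|^2=D$.

Let $\phi$ be a bounded function of the covariates with $\phi f^\circ\ge0$. Then $\mathrm E(Y\phi)\ge\mathrm E|\Delta\phi|-2\|\phi\|_\infty\mathcal E(f^\circ)$. If also $|\phi|\ge a$ on an event of probability at least $\pi\ge t$, it follows that
$$\mathrm E(Y\phi)\ge(a\pi/t-2\|\phi\|_\infty)\Lambda(t). \tag{4}$$

**Lemma 1.** *Let $g\in\mathcal G$.*

*(a) $P(|v|>u\|v\|_2)\le Ce^{-cu}$ for all $v\in\mathbb H$ and $u>0$.*

*(b) $cu\le P(|g|\le u)\le Cu$ for $0<u\le1$.*

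*(c) If $\ell=ag+v$ with $|a|\le C/\theta$, $\mathrm E(gv)=0$ and $1/3\le\|v\|_2\le2$, then $P(|g|\le b,\ |\ell|\le3/L)\le C'b/L$.*

*(d) For $0<u\le1$, the set $\mathcal G$ contains a $3u$-net for $\|\cdot\|_2$ of log-cardinality at most $2D(u)\log(C/u)$.*

*Proof.* Part (a) follows from (T1).

For (b), each sign of $g$ has probability at least $\kappa/2$, so Chebyshev's inequality gives $|\mathrm Eg|\le C\operatorname{sd}(g)$. Hence $\operatorname{sd}(g)\asymp1$, and the density of $g$ is bounded. For suitable $c$ and $C$, the intervals $[c,C]$ and $[-C,-c]$ therefore both have probability at least $\kappa/4$. The density is bounded below at some point of each, and by unimodality it is bounded below on $[-c,c]$.

For (c), write $v=a_0+a_1g+\sigma W$, where $W$ is standardized and uncorrelated with $g$. Then $|a_1|\le C$. Also $\|v\|_2^2=\mathrm E\{v(a_0+\sigma W)\}$, which gives $a_0^2+\sigma^2\ge1/9$. If $\sigma>0$, the density of $(g,W)$ at $(x,w)$ is at most $Ce^{-c|w|}$, and the event in question corresponds to a region of area $12b/(L\sigma)$. This settles the case $\sigma\ge1/5$. Otherwise $|a_0|>1/4$. Since $|a+a_1|b=o(1)$, the event forces $|\sigma W|\ge1/8$. Its probability is then at most $C(b/L)\sigma^{-1}e^{-c/\sigma}\le C'b/L$, and is zero if $\sigma=0$.

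For (d), at most $2D(u)$ eigenvalues exceed $u^2$. Take a maximal subset of $\mathcal G$ whose projections on the corresponding eigenspace are $u\lambda_1^{-1/2}$-separated, and compare volumes. The other directions add at most $2u$ to the distance. ∎

The next lemma controls large scores through sums over subsets of the sample, as in Adamczak et al. (2010).

**Lemma 2.** *With probability at least $1-3n^{-3}$, we have $\max_{i\le n}\|\xi_i\|\le C\sqrt n$ and*
$$\sup_{v\in4\mathcal B}P_n(v^2\mathbf 1\{|v|>L/2\})\le LD/n,\qquad \sup_{v\in\mathcal B}|P_nv^2-Pv^2|=o(1). \tag{5}$$

*Proof.* Fix a set $I$ of $j$ indices and a choice of signs, and let $Z=\sum_{i\in I}\pm\zeta_i$. This vector is log-concave, and $\mathrm E\|Z\|\le j+\sqrt{jD}$. By Lemma 1(a) and Bernstein's inequality, $(\mathrm E|\langle u,Z\rangle|^q)^{1/q}\le Cq$ for unit $u$ and $q\ge j$.

Apply (T2) with $q=5j\log n$, then Markov's inequality, and sum over the at most $(2n)^j$ choices and over $j$. With probability at least $1-n^{-3}$, every such sum has $\|Z\|\le C(\sqrt{jD}+j\log n)$. Consequently, for every $v\in4\mathcal B$, the $j$th largest of the $|v(\xi_i)|$ is at most $C(\sqrt{D/j}+\log n)$.

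The case $j=1$ bounds $\|\xi_i\|$, because the unit ball lies in $C\mathcal B$. If the $j$th largest value exceeds $L/2$, it is at most $2C\sqrt{D/j}$. Summing squares gives the first part of (5).

By symmetrization, (T3) and (T4), with probability at least $1-2n^{-3}$,
$$\sup_{v\in\mathcal B}|(P_n-P)(v^2\wedge L^2)|\le CL^3\sqrt{D/n}=o(1).$$
The first part of (5) and Lemma 1(a) remove the truncation. ∎

**Lemma 3.** *Let $k\le L$. Let $\Psi:\mathbb R^{k+1}\to[-1,1]$ be 1-Lipschitz in each argument and vanish when its first argument is outside $[-1,1]$. On the event of Lemma 2, apart from an event of probability $n^{-3}$,*
$$(P-P_n)\{Y\Psi(g/b,\ell_1,\dots,\ell_k)\}\le L^3\sqrt{bD/n}$$
*for all $g\in\mathcal G$ and all $\ell_j=a_jg/b+v_j$ with $|a_j|\le1$ and $v_j\in2\mathcal B$.*

*Proof.* Take the net of Lemma 1(d) with $u=t$, and let $\bar g$ be the net point nearest to $g$. Then $(g-\bar g)/t\in4\mathcal B$. Put $B=\{|\bar g|\le2b\}$. Outside $B$, the function $\Psi$ vanishes unless $|g-\bar g|/t>L$. By (5) and Lemma 1(a), multiplying it by $\mathbf 1_B$ changes the deviation by at most $2D/n$.

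Every argument of $\Psi$ belongs to $\mathcal U=\{a\bar g/b+v:|a|\le1,\ v\in3\mathcal B\}$. We have $P(B)\le Cb$. Truncating at a multiple of $\log n$ in Lemma 1(a) gives $\mathrm E(\mathbf 1_Bv^2)\le CLb\|v\|_2^2$ for every $v$, and so $\mathrm E(\mathbf 1_B\|\zeta\|^2)\le CLbD$. Therefore
$$\mathrm E\sup_{u\in\mathcal U}\frac1n\sum_i\epsilon_i\mathbf 1_B(\xi_i)u(\xi_i)\le C\sqrt{LbD/n}.$$
For fixed $\bar g$, symmetrization and (T3) bound the expected supremum of the deviation by $C(k+1)^{3/2}\sqrt{LbD/n}\le CL^2\sqrt{bD/n}$. Now apply (T4) with $\sigma^2=Cb$ and $x=CD\log n$, take a union bound over the net, and use $D/n\le b$. ∎

We apply Lemma 3 to $O(\log n)$ fixed functions, specified in the next proof, and work on the event where all these bounds hold. Define $e(g)=\min_a\|f^\circ-ag\|_2$.

**Lemma 4.** *If $g\in\mathcal G$ and $e(g)\ge2\theta$, then $G=G(g,\theta)$ satisfies*
$$\langle G,f^\circ\rangle\ge\max\{2n^{-2},\ 4\langle G,g\rangle\}.$$

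*Proof.* We first examine the directions involved. Let $\theta\|\ell\|\le1$, and write $\ell=ag+v$ with $\mathrm E(gv)=0$. Then $|a|+\|v\|\le C/\theta$, so $|a|b$ and $t\|v\|$ are $o(1)$. By (5), uniformly in $a'\in\mathbb R$,
$$P_n(v+a'g)^2=\{1+o(1)\}(\|v\|_2^2+a'^2\|g\|_2^2)+o(1).$$
Hence $s(\ell)^2=\{1+o(1)\}\|v\|_2^2+o(1)$.

This applies to every direction found in step 2. It also applies to $\ell^\circ=f^\circ/e(g)$, for which $\|v\|_2=1$ and $\theta\|\ell^\circ\|\le1/2$. In all these cases $v\in2\mathcal B$, so the directions have the form required in Lemma 3. Since $|\ell|\le|v|+1$ on the support of $\omega_0$, (5) gives
$$P_n(\omega_0\ell^2\mathbf 1\{|\ell|>L\})\le4LD/n. \tag{6}$$

The directions $\ell_1,\dots,\ell_J$ used for trimming have $s(\ell_j)^2>1/8$, and hence $\|v\|_2\ge1/3$. As $J=O(\log n)=o(L)$, Lemma 1(b) and (c) show that the event
$$F=\{|g|\le b/2,\ \ |\ell^\circ|>3/L,\ \ |\ell_j|>3/L\text{ for all }j\le J\}$$
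has probability at least $cb$. On $F$ we have $\bar\omega\ge L^{-2}/4$.

Next we establish two inequalities. With $\Gamma=L^{-4}(b/t)\Lambda(t)\ge L^{20}\Lambda(t)$, we claim that
$$P_n(Y\bar\omega\ell^\circ)\ge\Gamma,\qquad P_n\Big\{Y\bar\omega\ell^\circ\Big(1-\frac{g\ell^\circ}{2Lb}\Big)\Big\}\ge\Gamma. \tag{7}$$
Let $\phi$ be either of the functions multiplying $Y$, with $\ell^\circ$ clipped to $[-L,L]$. By (6), clipping changes the average by at most $CL^3D/n\le\Gamma$.

After clipping, the factor $1-g\ell^\circ/(2Lb)$ lies in $[1/2,3/2]$ on the support of $\bar\omega$. Thus $\phi f^\circ\ge0$, $|\phi|\le2L^3$, and $|\phi|\ge L^{-3}/4$ on $F$. By (4), $\mathrm E(Y\phi)\ge cL\Gamma$.

Moreover, $\phi/L^5$ is a function of $g/b$, $\ell^\circ$ and the directions found, of the type in Lemma 3. Its form depends only on $J$, the returning step and the inequality considered, which leaves $O(\log n)$ possibilities. By Lemma 3 and (1),
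$$(P-P_n)(Y\phi)\le L^8\sqrt{bD/n}\le L^8\sqrt{b/t}\,\Lambda(t)\le\Gamma .$$
Since $cL\ge3$, this proves (7). In particular, by (3), $\langle G,f^\circ\rangle\ge e(g)\Gamma\ge2n^{-2}$.

It remains to bound $\langle G,g\rangle=\mu(\bar\omega)$.

*Return at step 1.* Here $\mu(\bar\omega)\le n^{-3}$, which suffices.

*Return at step 2.* Here $\bar\omega=\omega$ and $\mu(\omega)>0$. From $Q(\ell^\circ)\ge0$ we get $\mu(\omega\ell^{\circ2})\ge2L^{-2}\mu(\omega)$. The second inequality in (7) now gives
$$\langle G,f^\circ\rangle=e(g)P_n(Y\omega\ell^\circ)\ge\frac{e(g)\,\mu(\omega\ell^{\circ2})}{2Lb}\ge\frac{2\theta\,\mu(\omega)}{L^3b}=2L\mu(\omega).$$

*Return at step 3 or 4.* The inequality $Q(\ell)<0$ reads $\mu(\omega\ell^2)<L^{-2}\mu(\omega)\{4s(\ell)^2-1\}$. At step 3 the right-hand side is at most $-L^{-2}\mu(\omega)/2$. At step 4,
$$\mu\{\omega(\ell^2-8L^{-2})_+\}=\mu(\omega\ell^2)-8L^{-2}\mu(\omega')<(3-4)L^{-2}\mu(\omega).$$
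In both cases $\mu(\bar\omega)$ would be nonpositive if $\ell^2$ were not truncated at $L^2$. By (6), therefore, $\mu(\bar\omega)\le4bLD/n\le e(g)\Gamma/4$. ∎

**Lemma 5.** *There are $g^\circ\in\mathcal C\cap\mathcal G$ and $a>0$ with $\|g^\circ-af^\circ\|_2\le C\theta$.*

*Proof.* Consider the run with our $\theta$ and a box, other than $\mathbb H$, that contains $f^\circ$. The embedding of $\mathcal H$ in $L^2(\mathcal I)$ is compact and $k_n\to\infty$. By (C2), every $f$ in this box with $\|f-f^\circ\|\le1$ thus has $\|f-f^\circ\|_2=o(1)$. This is the one place where the $o(1)$ depends on $A$, $\mathbb H$ and the basis. As $f^\circ$ has a bounded density, it follows that $f/\|f\|\in\mathcal G$.

We have $\|f_0-f^\circ\|\le1$. Suppose that $\|f_j-f^\circ\|\le1$ and $e(g_j)\ge2\theta$. Then $\|f_j\|\le2$, so Lemma 4 gives $\langle G,f^\circ-f_j\rangle\ge n^{-2}$. Lemma 2 gives $\|G\|\le CL^2\sqrt n\le n$. Since $\Pi$ is nonexpansive,
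$$\|f_{j+1}-f^\circ\|^2\le\|f_j-f^\circ\|^2-2n^{-6}+n^{-6}.$$
This cannot hold for all $0\le j\le n^6$. Hence some $g_j\in\mathcal G$ has $\|f^\circ-a'g_j\|_2<2\theta$ for some $a'$. Since $\|f^\circ\|_2\ge1/R$, we have $|a'|\ge c$. Take $g^\circ=\operatorname{sgn}(a')g_j$. ∎

*Proof of Theorem 1.* Condition on the first half of the sample, and let $\tau_0\in\Theta$ satisfy $L\theta\le\tau_0<2L\theta$. With probability at least $1-n^{-2}$, two statements hold.

First, by Lemma 1(a), $|g^\circ-af^\circ|\le\tau_0$ at every point of the second half. Second, by Bernstein's inequality,
$$|(P_n'-P)\mathbf 1_F|\vee|(P_n'-P)(\mathbf 1_FY\operatorname{sgn}f^\circ)|\le\sqrt{LP(F)/n}+L/n \tag{8}$$
for each of the polynomially many sets $F(g,g',\tau)$, $\{|g|\le\tau\}$ and $\{gg'\le0\}$.

We show that $g^\circ$ does not fail at any level $\tau\ge\tau_0$. By Lemma 1(b) and (8), $P_n'(|g^\circ|\le\tau)\le L\tau$. Suppose that $F=F(g^\circ,g',\tau)$ has $P_n'(F)\ge\tau$. Then $\pi=P(F)\ge\tau/3\ge L^{29}t/3$. By (4) and (1),
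$$\mathrm E(\mathbf 1_FY\operatorname{sgn}f^\circ)\ge(\pi/t-2)\Lambda(t)\ge c\sqrt{\pi/t}\sqrt{\pi/n},$$
which exceeds the bound in (8). The signs of $g^\circ$ and $f^\circ$ agree at the sample points in $F$, so $P_n'(\mathbf 1_FY\operatorname{sgn}g^\circ)>0$.

By its definition, $\hat f$ does not fail at level $\tau_0$ either. On $F(\hat f,g^\circ,\tau_0)$ the two candidates have opposite signs, so one of them would fail if this set had $P_n'$-measure at least $\tau_0$. Hence $P_n'(\hat fg^\circ\le0)\le(2L+1)\tau_0$, and (8) gives $\rho(\hat f,g^\circ)\le CL\tau_0$.

Lemma 1(a) and (b) give $\rho(g^\circ,f^\circ)\le C\tau_0$. Finally, $\Lambda\{\rho(f^\circ,f^\star)\}\le\mathcal E(f^\circ)<\Lambda(t)$, so $\rho(f^\circ,f^\star)\le t$. Altogether,
$$\rho(\hat f,f^\star)\le CL^{30}t\le t\log^{61}n .$$
The exceptional events have total probability less than $1/n$. ∎

*Proof of the corollaries.* Under (C3), $D(t)\le Ct^{-1/r}$. Hence (1) holds for a near-minimizer $f^\circ$ of $\mathcal E$ over $\mathcal W$ and $t=C'\{(\mathcal E_0/h)^{1/(1+\nu)}+t_n\}$. If this $t$ exceeds one, the claim is trivial. This proves Corollary 1.

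In Corollary 2, $\lambda_1=1$ and $D(t)\le d$. By Grünbaum's inequality, each side of a hyperplane through the mean has probability at least $1/3$, so every nonzero vector lies in $\mathcal W(1,1/3)$. Lemma 5 then holds for the run with box $\mathbb H$, without any use of compactness, and all constants are absolute. Take $t=\{d/(nh^2)\}^{1/(1+2\nu)}$. ∎

### A.2: Proof of Theorem 2

For $0<\theta\le1$ let $d=\lceil\theta^{-1/r}\rceil$. Let $S$ be the first standardized principal score of $KX$, and let $Z\in\mathbb R^d$ collect the next $d$. For a unit vector $v\in\mathbb R^d$, put
$$U_v=v^{\sf T}Z,\qquad f_v=S+\theta U_v .$$
Then $\|f_v\|_2\ge1$ and $\|f_v\|^2\le1/\lambda_1'+\theta^2/\lambda_{d+1}'\le C$, so $f_v\in\mathcal W$.

Let $F_0$ be the distribution function of $|S|$, and put $w=(1+\nu)hF_0(|S|)^\nu\le1/8$. Since $F_0(|S|)$ is uniform, any law with $|\Delta|\ge w$ satisfies (C1). Since $w\le Ch|S|^\nu$,
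$$\mathrm E\{w^2(\operatorname{sgn}f_v-\operatorname{sgn}S)^2\}\le Ch^2\,\mathrm E\big(|S|^{2\nu}\mathbf 1\{|S|\le\theta|U_v|\}\big)\le Ch^2\theta^{1+2\nu}. \tag{9}$$

*Part (a).* Take $\Delta_v=w\operatorname{sgn}f_v$ and $\theta=c_1t_n$ with $c_1$ small, so that $d$ is large. There are at least $e^{cd}$ unit vectors $v$ at mutual distance at least one. For centred Gaussian scores, $\rho$ is proportional to the angle between them, so $\rho(f_v,f_{v'})\ge c\theta$.

By (9), the Kullback–Leibler divergences between the laws of the sample are at most $Cnh^2\theta^{1+2\nu}\le Cc_1d$. For small $c_1$, Fano's inequality gives a $v$ for which $\rho(\tilde f,f_v)\ge c\theta/2$ with probability at least $1/2$. The bound on $\mathcal E(\tilde f)$ follows from (C1).

*Part (b).* Put $\delta_n=n^{-r/(r+1)}$ and $\Lambda_n=ht_n^{1+\nu}=(t_n^{1-1/r}/n)^{1/2}$. From $\Lambda_n\le t_n$ we get $t_n\ge\delta_n$, and then $\Lambda_n\ge\delta_n$ because $r\ge1$. Choose $J$ with $\delta_n/2<2^{-J}\le\delta_n$.

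By Lemma 1(a) and (b), unit vectors of $\mathcal W$ at $\|\cdot\|_2$-distance $u\le1$ have $\rho$-distance at most $Cu\log(2/u)$. By Lemma 1(d), $\mathcal W$ therefore has $2^{-j}$-nets $\mathcal N_j$ for $\rho$ with $\log|\mathcal N_j|\le2^{j/r}\log^Cn$, for $0\le j\le J$. Let $\tilde f$ minimize the training error over $\mathcal N_J$, and let $f'$ minimize $\mathcal E$ there. Then $\mathcal E(f')\le\mathcal E_0+\delta_n$.

Link each point of $\mathcal N_j$ to $f'$ and, if $j\ge1$, to a nearest point of $\mathcal N_{j-1}$. By Bernstein's inequality, the following holds with probability at least $1-1/n$. Along every link of length $u$ starting in $\mathcal N_j$, the difference between the training and true errors changes by at most
$$\{(u2^{j/r}/n)^{1/2}+2^{j/r}/n\}\log^Cn .$$

Put $u=\rho(\tilde f,f')\vee t_n$. Follow the links from $\tilde f$ to the level with $2^{-j}\asymp u$, and from there to $f'$. This gives
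$$\mathcal E(\tilde f)-\mathcal E(f')\le\{(u^{1-1/r}/n)^{1/2}+\delta_n\}\log^Cn\le2(u/t_n)^{1/2}\Lambda_n\log^Cn .$$
By (C1), $\rho(f,f^\star)\le t_n\{1+\mathcal E(f)/\Lambda_n\}$ for every $f$, so $u/t_n\le2\{1+\mathcal E(\tilde f)/\Lambda_n\}$. The last display is therefore at most $\mathcal E(\tilde f)/2+\Lambda_n\log^{C'}n$, and the claim follows. ∎

### A.3: Proof of Theorem 3

Fix an integer $k\ge4r/\varepsilon$.

**Lemma 6.** *There is $s_0>1$, depending only on $k$, with the following property. For every $a\in[0,1/8]$ there is a function $\varphi_a$ that equals $-1/4$ on $(-\infty,-s_0-1)$, equals $a$ on $[-s_0-1,-s_0)$, and takes values in $[1/8,3/8]$ on $[-s_0,\infty)$, such that $\varphi_a-1/4$ is orthogonal to all polynomials of degree at most $k$ under the standard normal law.*

*Proof.* Start with the value $1/4$ on $[-s_0,\infty)$, and add a polynomial of degree at most $k$ restricted to $[-1,1]$. The orthogonality conditions form a linear system for its coefficients, with a fixed nonsingular Gram matrix. The right-hand side tends to zero as $s_0\to\infty$, uniformly in $a$. For large $s_0$ the polynomial is thus bounded by $1/8$ on $[-1,1]$. ∎

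*Proof of Theorem 3.* Keep the notation of A.2, and let $B=\{s_0\theta\le S\le(s_0+1)\theta\}$, so that $P(B)\asymp\theta$. Define the laws $P_v$ by
$$\text{(a)}\quad\theta=t_nn^{-\varepsilon},\qquad\Delta_v=w\operatorname{sgn}f_v+\mathbf 1_B\,\varphi_0(U_v);$$
$$\text{(b)}\quad\theta=n^{-\varepsilon},\qquad\Delta_v=h\mathbf 1_{B^c}\operatorname{sgn}S+\mathbf 1_B\,\varphi_h(U_v).$$
In both cases $|\Delta_v|\le1/2$.

In (a), the second term has the sign of $f_v$ wherever it is nonzero. Hence $|\Delta_v|\ge w$ and $P_v\in\mathcal P_0$. In (b), $|\Delta_v|\ge h$, and the signs of $\Delta_v$ and $f_v$ differ only where $|\Delta_v|=h$ and $Sf_v\le0$. Hence $\mathcal E_0\le hP(Sf_v\le0)\le h\theta$.

Let $\Delta_0=\mathrm E(\Delta_v\mid S)$, which does not depend on $v$, and let $P_0$ be the corresponding law. Expand in orthonormal Hermite polynomials:
$$\Delta_v-\Delta_0=\sum_{j\ge1}c_j(S)H_j(U_v).$$
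By (9) and Lemma 6, $\sum_j\|c_j\|_2^2\le C\theta$. The partial sum $\sum_{j\le k}\|c_j\|_2^2$ is at most $Ch^2\theta^{1+2\nu}$ in (a), and is zero in (b).

Put $x=n^{\varepsilon/(2r)}$, so that $d\ge x^2$. Let $V$ be a subset of the unit sphere with uniform measure at least $e^{-x}$, and let $\delta_V$ be the average of $\Delta_v-\Delta_0$ over $V$. For independent $v,v'$ uniform on $V$,
$$\|\delta_V\|_2^2=\sum_{j\ge1}\|c_j\|_2^2\,\mathrm E(v^{\sf T}v')^j .$$
For a unit vector $y$, the part of the sphere where $|v^{\sf T}y|>u$ has measure at most $2e^{-du^2/2}$. On $V$, therefore, $\mathrm E|v^{\sf T}y|^j\le C_j(x/d)^{j/2}$.

Taking $j=1$ and $y$ parallel to $\mathrm Ev$ gives $\mathrm E(v^{\sf T}v')=|\mathrm Ev|^2\le Cx/d$. Taking $y=v'$ with $j=2$ and $j=k+1$ shows that all higher moments are at most $Cx/d$ in absolute value, and that those of order above $k$ are at most $Cx^{-(k+1)/2}=o(1/n)$. In (a) we also have $nh^2\theta^{1+2\nu}/d\le x^{-2}$. Hence in both cases, uniformly in $V$,
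$$\|\delta_V\|_2^2=o(1/n)\qquad\text{and}\qquad\|\delta_V\|_2^2=o(\theta). \tag{10}$$

Under $P_v$, answer a query $\Phi$ with its mean under $P_0$ whenever that is valid, and with its true mean otherwise. Put $\Phi_1=\{\Phi(X,1)-\Phi(X,-1)\}/2$. The two means differ by $\mathrm E\{\Phi_1(\Delta_v-\Delta_0)\}$, and the variance of $\Phi$ under $P_v$ is at least $3\|\Phi_1\|_2^2/4$. The $P_0$ answer can therefore be invalid only if
$$|\mathrm E\{\Phi_1(\Delta_v-\Delta_0)\}|>\|\Phi_1\|_2/(2\sqrt n).$$
For each sign of this expectation, the set $V$ of such $v$ has measure less than $e^{-x}$. Otherwise, averaging over $V$ and applying the Cauchy–Schwarz inequality would contradict (10).

Fix the internal randomness of the classifier, and let $\chi$ be the $\{-1,1\}$-valued rule that it outputs when every answer comes from $P_0$. It outputs $\chi$ under $P_v$ for all $v$ outside a set of measure $2\exp\{n^{\varepsilon/(3r)}-x\}=o(\theta)$.

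The excess error of $\chi$ under $P_v$ is $\mathrm E(|\Delta_v|-\chi\Delta_v)/2$, and the integrand is nonnegative. Restrict it to $B$ and average over the whole sphere $V$. The result is at least
$$\tfrac12\mathrm E\{\mathbf 1_B(|\Delta_v|-|\Delta_0|)\}-\tfrac12P(B)^{1/2}\|\delta_V\|_2 ,$$
where the first term does not depend on $v$. The second term is $o(\theta)$ by (10).

On $B$ we have $\Delta_v\ge1/8$ when $U_v\ge0$, and $\Delta_v\le-1/4$ when $U_v<-s_0-1$. Thus on $B$,
$$\mathrm E(|\Delta_v|\mid S)-|\Delta_0|=2\min\big[\mathrm E\{(\Delta_v)_+\mid S\},\ \mathrm E\{(\Delta_v)_-\mid S\}\big]\ge c,$$
with $c$ depending only on $k$. The excess error of the classifier, averaged over $v$ and over its internal randomness, is therefore at least $c'\theta$. Some $v$ attains this bound, which proves both parts. ∎
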